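# Complex Multiplier Bootstrap and Model-Free Inference for Spiked Eigenvalues of High-Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiplier bootstrap whose multipliers are complex, with mean one and all higher moments zero. The observations are i.i.d., their one-dimensional marginals have bounded eighth moments, and no model is imposed on the dependence between coordinates.

First, consider a functional that is bounded and holomorphic on an operator-norm ball around the population covariance matrix and has a non-degenerate influence function. Suppose that, with high probability, the error of the sample covariance matrix is at most a small fixed fraction of the radius. Then the bootstrap mean is $\sqrt n$-consistent and asymptotically normal, and minus the bootstrap pseudo-variance estimates its variance. For sub-Gaussian data this covers separated eigenvalues and their spectral projectors up to effective rank $cn$.

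Second, let $p=O(n)$ and let the sample covariance matrix have bounded norm. A polynomial version of the procedure gives confidence intervals of length $O(n^{-1/2})$ for every bounded, separated, non-degenerate spike for which the norm of an explicit integral operator stays below one. When quadratic forms concentrate, this is the Baik–Ben Arous–Péché condition. We also give heteroscedastic families in which consistent estimation is impossible once the norm exceeds one.

## 1. Introduction

The appeal of the bootstrap is that it requires no model for the data. In principal component analysis with dimension $p$ comparable to the sample size $n$, this advantage is lost. A bounded population eigenvalue is estimated with a bias of order one, and ordinary resampling does not reproduce the error [10]. Random matrix theory supplies corrections, but they are derived under structural assumptions such as independent components. This leaves the following question.

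*Can a multiplier bootstrap give valid confidence intervals for bounded population eigenvalues when $p\asymp n$, without a model for the dependence between coordinates? If so, how weak can the eigenvalue be?*

Our starting point is a formula of Xie [26, Theorem 4.2]. Reweight the observations by i.i.d. positive multipliers $w_i$ of mean one. In an independent component model, a spike $\sigma\gg n^{1/4}$ then produces a bootstrapped eigenvalue centred at
$$\sigma+\mathbb E w^2\cdot\frac1n\sum_{\text{bulk}}\sigma_l .$$
Positive multipliers can only increase the bias. The formula suggests taking $\mathbb Ew^2=0$, which requires complex values. For bounded spikes the higher moments also contribute, so we impose
$$\mathbb Ew=1,\qquad \mathbb Ew^k=0\quad(k\ge2).\tag{1.1}$$
We show that such multipliers cancel the effect of sampling. The bootstrapped eigenvalue is centred at the population eigenvalue, and the sampling variance appears in the bootstrap distribution with a negative sign.

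### 1.1 Summary of related results

**Bootstrap methods.** Besides [26], Yao and Lopes [27] justify the bootstrap for eigenvalues when the effective rank is small. For the non-spiked edge, Dörnemann and Lopes [9] give a parametric bootstrap, and Ding, Hu and Xie [8] give a bias-corrected multiplier bootstrap. The procedures of [7, 17, 25] treat linear spectral statistics under independent component or elliptical structure.

**Bounded spikes.** The Baik–Ben Arous–Péché (BBP) transition and the behaviour of outliers above it are classical in Gaussian and independent component models [2, 3, 22]. Below the transition, Gaussian spiked models are contiguous to the null [21].

**Bias reduction.** Smooth functionals have been treated by iterated bootstrap, by higher-order expansions and by higher-order influence functions [4, 13, 14, 23]. As far as we know, the distribution-free normal approximations obtained in this way need the dimension or effective rank to be $o(n)$.

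**Ideas that we use.** Stefanski [24] added imaginary Gaussian noise to estimate analytic functions of a normal mean without bias. Condition (1.1) is a distribution-free counterpart of that device. On polynomials it produces U-statistics. Cycle statistics of this kind estimate spectral moments in [16], and long cycles and self-avoiding walks reach the detection threshold of block models in [12, 20]. Our normal approximation follows Chatterjee's approach to Stein's method [5].

### 1.2 An overview of the results

Theorem 3.1 treats all bounded holomorphic functionals of the covariance matrix. The dimension enters through one condition only: the sample covariance matrix must be well inside the ball of holomorphy. It need not be consistent. Any number of bootstrap draws tending to infinity suffices.

Theorem 4.1 replaces this smallness condition by an exact threshold, for bounded and separated leading eigenvalues with $p=O(n)$. The threshold is $\|\mathcal K_j\|=1$ for the operator in (4.1). In the independent component model of [26], this lowers the required spike size from $n^{1/4}$ to any fixed distance above the BBP threshold. For Gaussian data with white noise, the variance equals that of the usual Gaussian-theory estimator. Theorem 4.3 shows that the threshold is information-theoretically sharp in a class of heteroscedastic models.

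The results have three limitations. The absolute constant in Theorem 3.1 is small. The procedure of Theorem 4.1 uses a number of draws that is polynomial in $n$. Sharpness is proved for the stated families, and not for every distribution.

Section 2 gives the assumptions, Sections 3 and 4 the results, and Section 5 the ideas of the proofs. Complete proofs are in the supplement.

**Conventions.** We write $\|\cdot\|$ for operator norms, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The symbol $O_q(a)$ denotes a variable of $L^q$ norm $O(a)$. Also $(n)_k=n(n-1)\cdots(n-k+1)$. Constants $c,C>0$ depend only on the fixed parameters in the assumptions, and $n$ is large.

## 2. The model and basic assumptions

Let $y,y_1,\dots,y_n$ be i.i.d. in $\mathbb R^p$ with law $P$, which may depend on $n$. Put
$$\Sigma=\mathbb Eyy^{\top}=\sum_l\sigma_lv_lv_l^{\top}\quad(\sigma_1\ge\dots\ge\sigma_p),\qquad S=\frac1n\sum_iy_iy_i^{\top}.$$

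The multipliers are i.i.d., independent of the data, and distributed as
$$w=2e^{\mathrm i\vartheta},\qquad \vartheta\text{ having density }\frac{1+\cos\vartheta}{2\pi}\text{ on }[-\pi,\pi].$$
They satisfy (1.1). Hence, for $g$ holomorphic near the disc $|w|\le2$,
$$\mathbb Eg(w)=g(0)+g'(0).\tag{2.1}$$
We write $\mathbb E^*$ for expectation over the multipliers given the data. The bootstrapped covariance matrix is
$$Q=\frac{\sum_iw_iy_iy_i^{\top}}{\sum_iw_i}.$$

The first two assumptions are used in Section 3. The radius $\mathsf r$ and the bound $\mathsf m$ may depend on $n$, and $p$ is arbitrary.

**Assumption 2.1.** For a constant $\kappa$ and for $c_0=10^{-6}$,
$$\sup_{|u|=1}\|(u^{\top}y)^2\|_4\le\kappa\mathsf r,\qquad \mathbb P(\|S-\Sigma\|>c_0\mathsf r)\le n^{-40}.$$

**Assumption 2.2.** The functional $\theta$ is Borel on complex $p\times p$ matrices and satisfies $\theta(\bar M)=\overline{\theta(M)}$. On the ball $\|M-\Sigma\|<\mathsf r$ it is holomorphic and $|\theta(M)-\theta(\Sigma)|\le\mathsf m$. Elsewhere $|\theta(M)-\theta(\Sigma)|\le n\mathsf m$.

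The last bound is arranged by truncation. The next assumption is used in Section 4.

**Assumption 2.3.** For a fixed index $j<p$ and a constant $\tau\in(0,1)$:

(i) $p\le n/\tau$, and $\mathbb E(u^{\top}y)^8\le1/\tau$ for all unit vectors $u$;

(ii) $\sigma_l-\sigma_{l+1}\ge\tau$ for $l\le j$, and $\operatorname{Var}\big((v_j^{\top}y)^2\big)\ge\tau$;

(iii) $\mathbb P(\|S\|>1/\tau)=O(n^{-D})$ for every fixed $D$.

**Remark 2.4.** Call a centred vector $y$ sub-Gaussian if $\|u^{\top}y\|_{\psi_2}\le C\|u^{\top}y\|_2$ for all $u$. Let $d_{\rm eff}=\operatorname{tr}\Sigma/\sigma_1$. By [15], for $t\ge1$, with probability at least $1-e^{-t}$,
$$\|S-\Sigma\|\le C\sigma_1\Big(\sqrt{\frac{d_{\rm eff}+t}{n}}+\frac{d_{\rm eff}+t}{n}\Big).\tag{2.2}$$
So (i) and (iii) hold for all sub-Gaussian data with $p=O(n)$ and $\sigma_1=O(1)$.

## 3. Complex multipliers meet holomorphic functionals

Define
$$\widehat\theta=\mathbb E^*\theta(Q),\qquad \widehat V=-n\,\mathbb E^*\big(\theta(Q)-\widehat\theta\big)^2 .\tag{3.1}$$
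Both are real, because the law of $w$ is invariant under conjugation. The square in (3.1) has no absolute value, so
$$\widehat V=n\big[\operatorname{Var}^*(\operatorname{Im}\theta(Q))-\operatorname{Var}^*(\operatorname{Re}\theta(Q))\big].$$
Put $V=n\operatorname{Var}\widehat\theta$. Let $V^{\rm lin}=\operatorname{Var}\big(D\theta(\Sigma)[yy^{\top}]\big)$ be the variance given by the delta method.

**Theorem 3.1 (Holomorphic functionals).** Suppose that Assumptions 2.1 and 2.2 hold, and that $V^{\rm lin}\ge\tau\mathsf m^2$ for a constant $\tau>0$. Normalize $\mathsf m=1$. Then, with $C=C(\kappa,\tau)$:

1. $|\mathbb E\widehat\theta-\theta(\Sigma)|\le Cn^{-4}$ and $V^{\rm lin}-Cn^{-1/2}\le V\le C$.
2. The Wasserstein distance between $\sqrt n(\widehat\theta-\theta(\Sigma))$ and $N(0,V)$ is at most $Cn^{-1/2}$.
3. $\mathbb E(\widehat V-V)^2\le Cn^{-1/2}$. Consequently the interval $\widehat\theta\pm z_{1-\alpha/2}(\widehat V_+/n)^{1/2}$ contains $\theta(\Sigma)$ with probability $1-\alpha+O(n^{-1/6})$.
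4. $\|\theta(Q)-\theta(\Sigma)\|_4\le Cn^{-1/2}$. Consequently, replacing $\mathbb E^*$ in (3.1) by the real part of an average of $B$ draws changes $\sqrt n\,\widehat\theta$ and $\widehat V$ by $O_{\mathbb P}(B^{-1/2})$.
5. If also $\|S-\Sigma\|=o_{\mathbb P}(\mathsf r)$, then $V=V^{\rm lin}+o(1)$.

For a complex matrix $M$, let $\lambda_j(M)$ be the eigenvalue with the $j$th largest real part, and let $\Pi_j(M)$ be its Riesz projector. Set both to zero in case of a tie.

**Corollary 3.2.** Let $y$ be sub-Gaussian, and suppose that $\min_{l\ne j}|\sigma_l-\sigma_j|\ge\tau\sigma_1$. There is a constant $c>0$ such that, if $\operatorname{tr}\Sigma\le cn\sigma_1$, then Assumptions 2.1 and 2.2 hold for

- $\theta=\lambda_j$, with $\mathsf m=\sigma_1$;
- $\theta=a^{\top}\Pi_jb$ for real unit vectors $a,b$, with $\mathsf m=3$.

Here $\theta$ is set to zero whenever its modulus exceeds a chosen level in $[2\mathsf m,n\mathsf m/2]$. If $V^{\rm lin}\ge\tau\mathsf m^2$, Theorem 3.1 therefore gives confidence intervals for $\sigma_j$ and for $(a^{\top}v_j)(b^{\top}v_j)$.

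**Remark 3.3.** Condition (1.1) is forced. Take $y\sim N(0,I_p)$, $p/n\to\phi>0$, and any bounded i.i.d. multipliers of mean one. The Marchenko–Pastur moment formula gives
$$\frac1p\,\mathbb E\operatorname{tr}\Big(\frac1n\sum_iw_iy_iy_i^{\top}\Big)^k\longrightarrow\sum_{\pi\in NC(k)}\ \prod_{B\in\pi}\phi^{|B|-1}\,\mathbb Ew^{|B|},$$
where $NC(k)$ is the set of non-crossing partitions. By induction on $k$, all these limits equal the population value $1$ only if (1.1) holds. No real multiplier satisfies (1.1).

## 4. Complex multipliers meet the spiked covariance matrix model

Define an integral operator on $L^2(P)$ by the kernel
$$\mathcal K_j(y,y')=\frac1n\,(y^{\top}R_0y')^2,\qquad R_0=\sum_{l>j}\frac{v_lv_l^{\top}}{\sigma_j-\sigma_l}.\tag{4.1}$$
We have $\mathcal K_j=n^{-1}\Psi^*\Psi$, where $\Psi f=R_0^{1/2}\,\mathbb E[f(y)yy^{\top}]\,R_0^{1/2}$ and matrices carry the Frobenius norm. Thus $\mathcal K_j$ is positive semidefinite, and
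$$\varrho_j:=\|\mathcal K_j\|=\frac1n\sup_{\|M\|_F\le1}\mathbb E\big(y^{\top}R_0^{1/2}MR_0^{1/2}y\big)^2 .\tag{4.2}$$

To work near the threshold we bootstrap polynomials. For a homogeneous polynomial $F$ of degree $k$ in the matrix entries, set
$$\mathsf UF=\frac1{(n)_k}\,\mathbb E^*F\Big(\sum_iw_iy_iy_i^{\top}\Big),\tag{4.3}$$
and extend $\mathsf U$ linearly. Let $e_i(M)$ be the $i$th elementary symmetric function of the eigenvalues of $M$. For an integer $K$, put
$$N(M)=e_j(M^{K+1})\,e_{j-1}(M^K),\qquad T(M)=e_j(M^K)\,e_{j-1}(M^{K+1}).$$
For $j=1$ these are $\operatorname{tr}M^{K+1}$ and $\operatorname{tr}M^K$. The estimators are
$$\widehat\sigma_j=\frac{\mathsf UN}{\mathsf UT},\qquad \widehat V_j=-n\,\frac{\mathsf U(N^2)-2\widehat\sigma_j\mathsf U(NT)+\widehat\sigma_j^2\,\mathsf U(T^2)}{(\mathsf UT)^2}.$$

**Theorem 4.1 (Inference above the threshold).** Suppose that Assumption 2.3 holds and that $\varrho_j\le1-\tau$. With $f(y)=(v_j^{\top}y)^2$, let
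$$V_j=\operatorname{Var}f+2\big\langle f,\mathcal K_j(1-\mathcal K_j)^{-1}f\big\rangle_{L^2(P)}\in[\tau,C].$$
There is a constant $C_0=C_0(j,\tau)$ such that, whenever $C_0\log n\le K\le\log^2n$,
$$\sqrt{n/V_j}\,(\widehat\sigma_j-\sigma_j)\Rightarrow N(0,1),\qquad \widehat V_j-V_j\to0\ \text{ in probability}.$$
The same holds if $\mathbb E^*$ is replaced by the real part of an average of at least $e^{CK}$ draws. This number is polynomial in $n$ when $K\asymp\log n$.

**Corollary 4.2 (The BBP condition).** Suppose that Assumption 2.3 holds and that $\sup_{\|M\|_F\le1}\operatorname{Var}(y^{\top}My)=o(n)$. Then
$$\varrho_j=\frac1n\sum_{l>j}\frac{\sigma_l^2}{(\sigma_j-\sigma_l)^2}+o(1).$$
If $\varrho_j\le1-\tau$, then $V_j=\operatorname{Var}f+2\sigma_j^2\varrho_j/(1-\varrho_j)+o(1)$.

The variance hypothesis holds in independent component models. There the condition $\varrho_j<1$ is the usual condition for a sample outlier [2]. For Gaussian data we get $V_j=2\sigma_j^2/(1-\varrho_j)+o(1)$. With white noise, this is also the variance obtained by inverting the outlier location in Paul's central limit theorem [22].

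For heteroscedastic data, (4.2) differs from the BBP quantity. The next result shows that the difference is intrinsic.

**Theorem 4.3 (Impossibility below the threshold).** Let $\xi$ have a fixed law with $0<\xi^2\le b_0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=\mu$. Let $p/n\to\phi\in(0,2\mu/(3b_0^2)]$, and put $\delta_c=\sqrt{\phi\mu}$. For $\delta>0$ and a unit vector $v$, consider
$$y=\xi\Big(I+\frac{\delta\xi^2}{\mu}vv^{\top}\Big)^{1/2}x,\qquad x\sim N(0,I_p)\text{ independent of }\xi .$$

1. Assumption 2.3 holds with $j=1$. Moreover $\sigma_1=1+\delta$ and $\varrho_1\to\delta_c^2/\delta^2$. Hence Theorem 4.1 applies for every fixed $\delta>\delta_c$.
2. If $I\subset(0,\delta_c)$ is an interval of positive length, no estimator of $\sigma_1$ is consistent uniformly over $\delta\in I$ and $v$.

## 5. Strategies of the proof

By (2.1), the bootstrap mean is affine in each matrix $y_iy_i^{\top}$, apart from negligible events. Replacing these matrices one at a time by their mean $\Sigma$ gives $\mathbb E\theta(Q)\approx\theta(\Sigma)$. Applying this to $\theta^2$ gives $\mathbb E\widehat V\approx V$.

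The fluctuations are harder, because one observation moves $Q$ by order one in operator norm. We use the Marcus–Spielman–Srivastava partition theorem to show that it still moves any bounded holomorphic function by only $O(1/n)$. All such functions therefore concentrate at rate $n^{-1/2}$. The conditional variances in Stein's method are themselves averages of bounded holomorphic functions of two bootstrapped matrices. So they concentrate too, which gives both normality and the consistency of $\widehat V$.

Near the threshold, supremum bounds are too crude, and we estimate Hoeffding components of degree up to $\log^3n$ directly. Their variances are sums over pairs of paths. Shared stretches of the two paths give powers of $\mathcal K_j$, and each disagreement costs a fixed power of $n$. The components thus decay geometrically when $\varrho_j<1$. This reduces Theorem 4.1 to a polynomial of bounded degree, to which Theorem 3.1 applies with an arbitrarily large radius.

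# Supplement

Throughout, $A=yy^{\top}-\Sigma$ and $A_i=y_iy_i^{\top}-\Sigma$.

## A. Some preliminary results

Besides the inequalities of Burkholder and Efron–Stein, we use three known results.

**(T1)** ([19]; see [6, Theorem 1.1.5].) Partial sums $Z_k$ of i.i.d. random elements of a normed space satisfy $\mathbb P(\max_{k\le n}\|Z_k\|>t)\le9\,\mathbb P(\|Z_n\|>t/30)$.

**(T2)** ([18, Corollary 1.5].) If $\sum_ix_ix_i^*=I$ and $|x_i|^2\le\epsilon$, then for every integer $d\ge1$ the vectors can be split into $d$ groups, each with $\|\sum x_ix_i^*\|\le(d^{-1/2}+\epsilon^{1/2})^2$. After rescaling and adding vectors, it follows that unit vectors with $\|\sum u_iu_i^{\top}\|\le d$ can be split into $d$ groups, each with norm at most $4$.

**(T3)** ([11].) Let $f_e$ be functions of independent variables, each variable entering at most four of them. Then $\mathbb E\prod_e|f_e|\le\prod_e\|f_e\|_4$.

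**Lemma A.1 (Rank-one perturbations).** Let $g(X,X')$ be holomorphic with $|g|\le1$ on $\{\|X\|,\|X'\|<1/2\}$. Fix $X,X'$ of norm at most $1/4$, and $\zeta,\zeta'\in\mathbb C$ of modulus at most $1$. There is a continuous function $\psi\ge0$ on the unit sphere of $\mathbb R^p$ such that
$$|g(X+t\zeta uu^{\top},X'+t\zeta'uu^{\top})-g(X,X')|\le32\,t\,\psi(u)\qquad(0\le t\le1/32)$$
and
$$\big\||y|^2\psi(y/|y|)\big\|_4\le\sup_{|u|=1}\|(u^{\top}y)^2\|_4 .$$

*Proof.* Let $P_k(u)$ be the $k$th Taylor coefficient in $t$. Suppose first that $u_1,\dots,u_m$ are unit vectors with $\|\sum u_iu_i^{\top}\|\le4$. For complex $t_i$ we have $\|\sum t_iu_iu_i^{\top}\|\le4\max|t_i|$. Hence
$$g\Big(X+\zeta\sum t_iu_iu_i^{\top},\ X'+\zeta'\sum t_iu_iu_i^{\top}\Big)$$
is holomorphic and bounded by $1$ on the polydisc of radius $1/16$. So is its homogeneous part of degree $k$.

As in [1], multiply the $t_i$ by independent uniform $k$th roots of unity and average. Only $\sum_iP_k(u_i)t_i^k$ survives. Choosing the phases of the $t_i$ gives $\sum_i|P_k(u_i)|\le16^k$.

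By (T2), any finite list of unit vectors satisfies $\sum|P_k(u_i)|\le16^k(\|\sum u_iu_i^{\top}\|+1)$. Repeating the list many times removes the $+1$. By continuity, every finite positive measure $\nu$ on the sphere then satisfies
$$\int|P_k|\,d\nu\le16^k\Big\|\int uu^{\top}d\nu\Big\|.$$

Put $\psi=\sum_{k\ge1}32^{-k}|P_k|$. The first claim follows, and $\int\psi\,d\nu\le\|\int uu^{\top}d\nu\|$. For $\chi\ge0$, take $\nu$ to be the image of $\chi(y)|y|^2dP$ under $y\mapsto y/|y|$. Then
$$\mathbb E\big[\chi\,|y|^2\psi(y/|y|)\big]\le\|\mathbb E\chi yy^{\top}\|\le\|\chi\|_{4/3}\sup_{|u|=1}\|(u^{\top}y)^2\|_4 .$$
Duality gives the second claim. ∎

## B. Proof of the results of Section 3

Rescale so that $\mathsf r=\mathsf m=1$. Regard $\theta$ as a function of $X=M-\Sigma$, with $\theta(0)=0$.

A linear functional $\ell$ on matrices is given by a matrix of trace norm $\|\ell\|$. The singular value decomposition of that matrix shows that
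$$\|\ell(A)\|_4\le2\kappa\|\ell\|.$$
In particular the bilinear form $\mathsf q(\ell,\ell')=\mathbb E\,\ell(A)\ell'(A)$ is bounded.

### B.1 Mean value and concentration

For $I\subset J\subset\{1,\dots,n\}$ with $|J|\ge n-2$, call
$$X=\frac1s\sum_{i\in I}w_iA_i,\qquad s=\sum_{i\in J}w_i,$$
a *resample*. The choice $I=J=\{1,\dots,n\}$ gives $Q-\Sigma$.

Fixed scalars $|\alpha_i|\le2$ split into four sequences with values in $[0,2]$. Sort each sequence, sum by parts and apply (T1). This gives
$$\mathbb P\Big(\Big\|\sum\alpha_iA_i\Big\|>240nt\Big)\le36\,\mathbb P(\|S-\Sigma\|>t).\tag{B.1}$$
Combine this with Hoeffding's inequality for $s$. Outside an event of probability $Cn^{-39}$,
$$|s|\ge n/2,\qquad\|X\|\le10^{-3},\qquad\max_i|y_i|^2\le10^{-3}n.\tag{B.2}$$

A superscript $(i)$ means that $i$ is removed from $I$ and $J$. Let $\Omega_i$ be the event that $s^{(i)}$ and $X^{(i)}$ satisfy the first two bounds in (B.2).

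A *test function* is a Borel function of one or two matrices that is bounded by $n^2$ everywhere, and is holomorphic and bounded by $1$ where its arguments have norm less than $1/2$.

**Lemma B.1.** Let $g$ be a test function of one matrix, and let $|J|\ge n-1$ and $i\in J$. Put $\Lambda_i^g=\mathbf 1_{\Omega_i}(n/s^{(i)})Dg(X^{(i)})$. Then
$$\mathbb E^*g(X)=G_i+\frac{\mathbf 1_{i\in I}}n\,\mathbb E^*\Lambda_i^g(A_i)+O_2(n^{-5}),$$
where $G_i$ depends neither on $y_i$ nor on whether $i\in I$. Moreover $\mathbb Eg(X)=g(0)+O(n^{-4})$.

*Proof.* We have
$$X=X^{(i)}+\frac{w_i}{s^{(i)}+w_i}\big(\mathbf 1_{i\in I}A_i-X^{(i)}\big).\tag{B.3}$$
On $\Omega_i\cap\{|y_i|^2\le10^{-3}n\}$, this matrix has norm less than $1/2$ for all $|w_i|\le3$. By (2.1), integrating $g(X)$ over $w_i$ gives
$$g(X^{(i)})+\frac1{s^{(i)}}Dg(X^{(i)})\big[\mathbf 1_{i\in I}A_i-X^{(i)}\big].$$
The complementary event contributes $O_2(n^{-5})$, since $|g|\le n^2$ and $\|\Lambda_i^g(A_i)\|_4\le C$. This proves the first claim.

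Since $\mathbb EA_i=0$, removing $i$ from $I$ changes $\mathbb Eg(X)$ by $O(n^{-5})$. Remove all indices in turn. When $I$ is empty, $X=0$. ∎

**Lemma B.2.** Let $X,X'$ be resamples with the same index set $I=J$, $|J|\ge n-1$, and with independent multipliers. For each $i$, let the $i$th observation used in $X'$ be either $y_i$ or an independent copy. Then every test function satisfies
$$\|g(X,X')-g(X^{(i)},X'^{(i)})\|_4\le C/n,\qquad\|g(X,X')-\mathbb Eg(X,X')\|_4\le Cn^{-1/2}.$$

*Proof.* Failure of (B.2) for any of the four resamples contributes $O_4(n^{-7})$. Otherwise (B.3) writes $X-X^{(i)}$ as $(w_i/s)y_iy_i^{\top}$ plus a matrix of norm $O(1/n)$ that does not depend on $y_i$. By Cauchy's estimate, the latter matrix changes $g$ by $O(1/n)$.

For the rank-one term, condition on everything except $y_i$. Apply Lemma A.1 with $t=4|y_i|^2/n$, $\zeta=nw_i/(4s)$ and the analogous $\zeta'$. If $X'$ uses an independent copy of $y_i$, apply the lemma to each argument in turn. This proves the first bound.

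It follows that the Doob martingale indexed by $i$ has increments $O_4(1/n)$. Burkholder's inequality gives the second bound. ∎

### B.2 Proof of Theorem 3.1

The two lemmas give the bias bound, the bound $V\le C$ and the moment bound in part 4. The statement about $B$ draws then follows from Chebyshev's inequality.

Let $\mathbb E_i$ denote integration over $y_i$. Put
$$\Lambda_i=\Lambda_i^\theta,\qquad L_i=\mathbb E^*\Lambda_i,\qquad\Delta_i=\widehat\theta-\mathbb E_i\widehat\theta .$$
By the two lemmas,
$$\|\Delta_i\|_4\le C/n,\qquad\Delta_i=n^{-1}L_i(A_i)+O_2(n^{-5}).\tag{B.4}$$

The function $(X,X')\mapsto\mathsf q(D\theta(X),D\theta(X'))$ is bounded and holomorphic where both norms are less than $1/2$. Extended by zero, it is a constant multiple of a test function. Also $\mathbf 1_{\Omega_i}n/s^{(i)}=1+O_2(n^{-1/2})$. So if $\Lambda_i'$ is built from a second resample as in Lemma B.2, then
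$$\mathsf q(\Lambda_i,\Lambda_i')=\text{a constant}+O_2(n^{-1/2}).\tag{B.5}$$

**Normal approximation.** Let
$$d_i=\mathbb E[\Delta_i\mid y_1,\dots,y_i],\qquad\ell_i=\mathbb E[L_i\mid y_1,\dots,y_{i-1}].$$
Then $W:=\sqrt n(\widehat\theta-\mathbb E\widehat\theta)=\sqrt n\sum_id_i$. Let $\varphi$ have bounded first and second derivatives. Since $\mathbb E_id_i=0$, Taylor expansion around $\mathbb E_iW$ and (B.4) give
$$\sqrt n\,\mathbb E[d_i\varphi(W)]=n\,\mathbb E\big[\mathbb E_i(d_i\Delta_i)\,\varphi'(W)\big]+O(n^{-3/2}\|\varphi''\|_\infty).$$

By (B.4), $n^2\mathbb E_i(d_i\Delta_i)=\mathsf q(L_i,\ell_i)+O_1(n^{-4})$. The variable $\mathsf q(L_i,\ell_i)$ is the conditional expectation of $\mathsf q(\Lambda_i,\Lambda_i')$ given the data, when the second resample uses fresh copies of $y_{i+1},\dots,y_n$. By (B.5) it lies within $O_2(n^{-1/2})$ of its mean. Since $n\sum_i\mathbb Ed_i\Delta_i=V$, we obtain
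$$|\mathbb EW\varphi(W)-V\,\mathbb E\varphi'(W)|\le Cn^{-1/2}(\|\varphi'\|_\infty+\|\varphi''\|_\infty).$$
Stein's lemma gives part 2, once $V$ is bounded below.

**Size of the variance.** We have $V=n^{-1}\sum_i\mathbb E\,\mathsf q(\ell_i,\ell_i)+O(n^{-4})$. Apply Lemma B.1 to $X\mapsto D\theta(X)[a]/2$ for each $\|a\|\le1$, extended by zero outside the ball of radius $1/2$. This shows that $\|\mathbb E\ell_i-D\theta(0)\|\le Cn^{-1/2}$.

The functionals $\ell_i$ are real on real matrices, so Jensen's inequality gives $V\ge V^{\rm lin}-Cn^{-1/2}$. Under the hypothesis of part 5, (B.1) gives $\mathbb E\|\Lambda_i-D\theta(0)\|^2\to0$, and hence $V=V^{\rm lin}+o(1)$.

**Estimation of the variance.** Write $\widehat V=n(\widehat\theta^2-\mathbb E^*\theta(X)^2)$. Lemma B.1 applied to $\theta^2$ gives $\mathbb E\widehat V=V+O(n^{-3})$.

Note that $\Lambda_i^{\theta^2}=2\theta(X^{(i)})\Lambda_i$, that $\mathbb E_i\widehat\theta=\mathbb E^*\theta(X^{(i)})+O_4(1/n)$, and that
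$$\widehat\theta^2-\mathbb E_i\widehat\theta^2=2(\mathbb E_i\widehat\theta)\Delta_i+O_2(n^{-2}).$$
Put $\eta_i=\theta(X^{(i)})-\mathbb E^*\theta(X^{(i)})$. Then (B.4) and Lemma B.1 give
$$\widehat V-\mathbb E_i\widehat V=-2\,\mathbb E^*[\eta_i\Lambda_i(A_i)]+O_2(1/n).$$

The variable $\mathbb E^*[\eta_i\Lambda_i(A_i)]$ is real. Its second moment is $\mathbb E[\eta_i\eta_i'\,\mathsf q(\Lambda_i,\Lambda_i')]$, where primes denote independent multipliers with the same data. Since $\mathbb E\eta_i\eta_i'=0$, the constant in (B.5) drops out. The second moment is therefore at most $C\|\eta_i\|_4^2\,n^{-1/2}\le Cn^{-3/2}$. The Efron–Stein inequality gives $\operatorname{Var}\widehat V\le Cn^{-1/2}$.

Finally, part 2 bounds the Kolmogorov distance by $Cn^{-1/4}$, and $\mathbb P(|\widehat V-V|>n^{-1/6})\le Cn^{-1/6}$. The coverage statement follows. ∎

### B.3 Proof of Corollary 3.2

Take $\mathsf r=\tau\sigma_1/4$. For small $c$, Assumption 2.1 follows from (2.2).

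If $\|M-\Sigma\|<\mathsf r$, every eigenvalue of $M$ is within $\mathsf r$ of an eigenvalue of $\Sigma$. On the circle $|z-\sigma_j|=2\mathsf r$ the resolvent of $M$ has norm at most $1/\mathsf r$. By continuity along the segment from $\Sigma$ to $M$, this circle encloses exactly one eigenvalue, namely $\lambda_j(M)$. Hence $\lambda_j$ and $\Pi_j$ are holomorphic on the ball, with $|\lambda_j-\sigma_j|\le\mathsf r$ and $\|\Pi_j\|\le2$. ∎

## C. Proof of the results of Section 4

By (1.1), all terms of (4.3) with a repeated index vanish. So $\mathsf UF$ is the U-statistic for $F(\Sigma)$. If $F(\Sigma+X)=\sum_kH_k(X,\dots,X)$ with $H_k$ multilinear, expanding $y_iy_i^{\top}=\Sigma+A_i$ gives
$$\mathsf UF=\sum_k\frac1{(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}H_k(A_{i_1},\dots,A_{i_k}).\tag{C.1}$$
Terms of different degrees are orthogonal in $L^2$. We also apply (C.1) to formal power series in $X$, discarding all degrees above $\log^3n$. In Sections C.1–C.3 the hypotheses of Theorem 4.1 are in force.

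### C.1 Hoeffding components of high degree

Let $\rho=1-\tau/2$. Call $R=\sum_lr_lv_lv_l^{\top}$, with complex $r_l$, *admissible* if
$$|r_l|\le C\quad(l\le j),\qquad|r_l|\le\frac{1+\tau/10}{\sigma_j-\sigma_l}\quad(l>j).$$

**Lemma C.1.** If $R$ is admissible, the kernel $\mathcal K_R=n^{-1}|y^{\top}Ry'|^2$ has operator norm at most $\rho$. For $k\ge1$ and complex vectors $a,b$,
$$\mathbb E|a^{\top}A_1RA_2R\cdots RA_kb|^2\le C(n\rho)^{k-1}|a|^2|b|^2.\tag{C.2}$$

*Proof.* For real $g$ with $\|g\|_2\le1$, put $\Sigma_g=\mathbb E[g(y)yy^{\top}]$, so that $\|\Sigma_g\|\le C$. In the basis $(v_l)$,
$$\langle g,\mathcal K_Rg'\rangle=\frac1n\sum_{l,m}r_l\bar r_m(\Sigma_g)_{lm}(\Sigma_{g'})_{lm}.\tag{C.3}$$
The terms with $l\le j$ or $m\le j$ contribute $O(1/n)$. By Cauchy–Schwarz, the others contribute at most $(1+\tau/10)^2\varrho_j$. This proves the norm bound.

For $M\ge0$ we have $0\le\mathbb E[AMA]\le\mathbb E[yy^{\top}Myy^{\top}]$. Iterating, the left side of (C.2) is at most
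$$\mathbb E\Big[|a^{\top}y_1|^2\prod_{i<k}|y_i^{\top}Ry_{i+1}|^2\,|y_k^{\top}b|^2\Big].$$
The norm bound and the fourth moment bound now give (C.2). ∎

A *string* of length $k\ge1$ is a polynomial $a^{\top}X(RX)^{k-1}b$, with $R$ admissible and $|a|,|b|\le1$.

**Lemma C.2.** Let $F$ be a product of $m$ strings of total length $k\le\log^3n$. Then
$$\mathbb E|\mathsf UF|^2\le\rho^k(Ck^2/n)^m .$$

*Proof.* Let $H$ be the multilinear form obtained by numbering the occurrences of $X$ in $F$. Since the $A_i$ are centred,
$$\mathbb E|\mathsf UF|^2=\frac1{(n)_k}\sum_{\pi\in S_k}I_\pi,\qquad I_\pi=\mathbb E\,H(A_1,\dots,A_k)\,\overline{H(A_{\pi(1)},\dots,A_{\pi(k)})}.$$

Each of the two factors arranges the vertices $1,\dots,k$ into $m$ paths. Suppose that $s$ edges of the first arrangement are absent from the second. The common edges then form $m+s$ paths, which we call blocks. A block may be a single vertex.

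The permutation is determined by the $s$ missing edges and by the order and orientation of the blocks. Hence at most $(2k^2)^{m+s}$ permutations have a given $s$. We claim that
$$|I_\pi|\le C^{m+s}\rho^kn^{k-m-s/26}.\tag{C.4}$$
Summing (C.4) and using $(n)_k\ge n^k/2$ proves the lemma.

*Step 1: factorization.* Call the end vertices of the blocks *retained*. Their number is $e\le2(m+s)$. At each retained vertex $\alpha$, and separately in the two factors, represent $\Sigma$ as the mean of an independent copy of $yy^{\top}$.

Then $I_\pi$ is a signed sum of $4^e$ expectations, in each of which the retained matrices have rank one. Attach to $\alpha$ the triple consisting of $y_\alpha$ and its two copies. We write $y_\alpha$ for whichever member occurs, and $|y_\alpha|$ for the largest of the three norms.

Each expectation is now that of a product of scalars. There are $4m$ end factors of the form $a^{\top}y_\alpha$, and $2(e-m)$ *links* between consecutive retained vertices. A link is either direct, $y_\alpha^{\top}Ry_\beta$, or long, $y_\alpha^{\top}RA\cdots ARy_\beta$. Each retained vertex occurs in exactly four of these scalars.

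*Step 2: interior vertices.* A block with $t\ge1$ interior vertices gives two long links, and its interior variables occur nowhere else. Integrate them out. By Cauchy–Schwarz and (C.2), the result is a function of the variables at $\alpha$ and $\beta$ bounded by
$$C(n\rho)^t\big(|y_\alpha||y_\beta|/\sqrt n\big)^2 .$$
Extract the total factor $(n\rho)^{k-e}$. Each long link is then dominated by $C|y_\alpha||y_\beta|/\sqrt n$.

Since $p=O(n)$, every link has $L^4$ norm $O(\sqrt n)$. Given the variables at $\beta$, its $L^6$ norm in the variables at $\alpha$ is $O(|y_\beta|)$. End factors have $L^6$ norm $O(1)$.

*Step 3: cancellation.* Each of the $2s$ non-common edges is a direct link. It is the only link between its endpoints, because a parallel long link would create a cycle in one of the two arrangements.

The graph of links has degree at most four. A greedy choice therefore gives at least $2s/25\ge s/13$ non-common edges that are pairwise disjoint and are not joined to one another by any link. Condition on the vertices outside these edges. The expectation factors over the chosen edges, and each factor has the form
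$$\mathbb E[g(\alpha)g'(\beta)\,y_\alpha^{\top}Ry_\beta]=(\mathbb Egy_\alpha)^{\top}R\,(\mathbb Eg'y_\beta).$$
Its modulus is at most $C\|g\|_2\|g'\|_2$. Here $g$ and $g'$ collect the three other scalars at $\alpha$ and at $\beta$. By Hölder's inequality, bound their $L^2$ norms by the products of the conditional $L^6$ norms from Step 2.

Now apply (T3) to the remaining vertices. Each chosen link contributes $C$, every other link contributes $C\sqrt n$, and each end factor contributes $C$. Thus
$$|I_\pi|\le C^{m+s}(n\rho)^{k-e}\,n^{e-m-s/26}.$$
Since $\rho\ge1/2$, this is (C.4). ∎

A *string series* is $\sum_{k\ge1}a^{\top}X(RX)^{k-1}b$, with $R,a,b$ as above. Put $x_n=n^{-1/2}\log^7n$. For string series $h_1,\dots,h_m$ with $m\le\log^3n$, Lemma C.2 gives
$$\|\mathsf U(h_1\cdots h_m)\|_2\le\sum_kk^m\rho^{k/2}(Ck^2/n)^{m/2}\le(Cm^2/\sqrt n)^m\le x_n^m .$$
For larger $m$ the left side is zero by our convention.

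For a formal series $F$, let $[\![F]\!]$ be the infimum of $\sum_m\|\nu_m\|_{\rm TV}\,x_n^m$ over all representations
$$F=\sum_{m\ge0}\int h_1\cdots h_m\,d\nu_m ,$$
where $\nu_m$ is a complex measure on $m$-tuples of string series. Then $[\![\cdot]\!]$ satisfies the triangle inequality, and
$$[\![FG]\!]\le[\![F]\!]\,[\![G]\!],\qquad\|\mathsf UF\|_2\le[\![F]\!].\tag{C.5}$$

### C.2 Reduction to one string series

Fix a small $\epsilon=\epsilon(\tau)>0$. For $l\le j$, let
$$R_l(z)=\sum_{a\ne l}\frac{v_av_a^{\top}}{z-\sigma_a},\qquad h_{l,z}=\sum_{k\ge1}v_l^{\top}X(R_l(z)X)^{k-1}v_l .$$
The matrix $R_l(z)$ is admissible for $|z-\sigma_l|\le\epsilon$. The full resolvent $(z-\Sigma)^{-1}$ is admissible on the circle $|z|=\sigma_j-\epsilon$. The identities below hold for small $X$, and therefore as identities of Taylor series.

By the Schur complement formula, the eigenvalue $\lambda_l$ of $M=\Sigma+X$ near $\sigma_l$ solves $z-\sigma_l=h_{l,z}$. Lagrange's formula gives
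$$\lambda_l-\sigma_l=\sum_{m\ge1}\frac1{2\pi\mathrm i\,m}\oint_{|z-\sigma_l|=\epsilon}\frac{h_{l,z}^m}{(z-\sigma_l)^m}\,dz .$$
The first term is $h_{l,\sigma_l}$. Hence, for $s=O(K)$,
$$[\![\lambda_l-\sigma_l-h_{l,\sigma_l}]\!]\le Cx_n^2,\qquad[\![(\lambda_l/\sigma_l)^s-1]\!]\le CKx_n .\tag{C.6}$$

The power sums of the other $p-j$ eigenvalues are
$$\frac1{2\pi\mathrm i}\oint_{|z|=\sigma_j-\epsilon}z^s\operatorname{tr}(z-M)^{-1}dz .$$
The trace is a constant of size $O(n)$ plus $p$ bounded multiples of string series. So the $s$th power sum has $[\![\cdot]\!]\le Cn(\sigma_j-\epsilon)^s$.

Expand $e_i(M^s)$, for $i\le j$ and $s\in\{K,K+1\}$, according to how many of $\lambda_1,\dots,\lambda_j$ occur in each term. Use Newton's identities for the other eigenvalues. By the gaps in Assumption 2.3,
$$[\![e_i(M^s)-(\lambda_1\cdots\lambda_i)^s]\!]\le Cn^je^{-cK}(\sigma_1\cdots\sigma_i)^s .$$
Choose $C_0$ so that $n^je^{-cK}\le n^{-10}$.

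Divide $N$ and $T$ by $(\sigma_1\cdots\sigma_{j-1})^{2K+1}\sigma_j^K$, which changes neither estimator. Put $Z=(\lambda_j/\sigma_j)^K\prod_{l<j}(\lambda_l/\sigma_l)^{2K+1}$. Then $T=Z$ and $N=\lambda_jZ$, up to errors with $[\![\cdot]\!]\le Cn^{-10}$. With $h=h_{j,\sigma_j}$ and $G=N-\sigma_jT$, (C.6) gives
$$[\![T-1]\!]\le CKx_n,\qquad[\![G-h]\!]\le CKx_n^2 .$$

Let $d=\widehat\sigma_j-\sigma_j=\mathsf UG/\mathsf UT$. The numerator of the fraction defining $\widehat V_j$ equals $\mathsf U(G^2)-2d\,\mathsf U(GT)+d^2\,\mathsf U(T^2)$. By (C.5):

- $\mathsf UT$ and $\mathsf U(T^2)$ are $1+O_{\mathbb P}(Kx_n)$;
- $d$ and $\mathsf U(GT)$ are $\mathsf Uh+O_{\mathbb P}(Kx_n^2)$;
- $\mathsf U(G^2)=\mathsf U(h^2)+O_{\mathbb P}(Kx_n^3)$.

Therefore
$$\sqrt n(\widehat\sigma_j-\sigma_j)=\sqrt n\,\mathsf Uh+o_{\mathbb P}(1),\qquad\widehat V_j=n\big[(\mathsf Uh)^2-\mathsf U(h^2)\big]+o_{\mathbb P}(1).\tag{C.7}$$

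### C.3 Proof of Theorem 4.1

Let $h^{[k]}$ be the part of $h$ of degree $k$. For a fixed $k_0$, let $F=\sum_{k\le k_0}h^{[k]}$. By Lemma C.2 with $m=1$ and $m=2$,
$$\sqrt n\,\|\mathsf U(h-F)\|_2+n\,\|\mathsf U(h^2-F^2)\|_2\le Ce^{-ck_0},\qquad\sqrt n\,\|\mathsf Uh\|_2\le C.\tag{C.8}$$

**Applying Theorem 3.1.** Take $\mathsf r=2/(c_0\tau)$. Let $\theta=F$ on the ball $\|X\|<\mathsf r$, and $\theta=0$ outside it. Assumptions 2.1 and 2.2 hold with $\mathsf m=C(k_0)$, and $V^{\rm lin}=\operatorname{Var}f\ge\tau$. We claim that
$$\mathbb E^*\theta(Q)=\mathsf UF+O_2(n^{-5}),\qquad\mathbb E^*\theta(Q)^2=\mathsf U(F^2)+O_2(n^{-5}).\tag{C.9}$$

Let $s=\sum_iw_i$, and for fixed $k$ consider the coefficients
$$\mathbb E\big[w_{i_1}\cdots w_{i_k}s^{-k}\mathbf 1_{|s|\ge n/2}\big].$$
Suppose that an index $i$ is repeated. At a cost $O(e^{-cn})$, replace the indicator by that of $|s-w_i|\ge0.6n$. The integrand is then holomorphic in $w_i$ with a double zero at the origin, so its mean vanishes by (2.1).

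The coefficients with distinct indices are equal by symmetry, and all the coefficients sum to $\mathbb P(|s|\ge n/2)$. So those with distinct indices equal $1/(n)_k+O(e^{-cn})$, as in (C.1).

It remains to account for the truncation. By Assumption 2.3(iii) and (B.1), the events $\|S\|>1/\tau$ and $\|Q-\Sigma\|\ge\mathsf r$ have probability $O(n^{-D})$ for every $D$. On $\{\|S\|\le1/\tau,\ |s|\ge n/2\}$ we have $\|Q\|\le4/\tau$. The U-statistics in (C.9) have $L^4$ norm at most $n^{C(k_0)}$. Cauchy–Schwarz now proves (C.9).

By Theorem 3.1 and (C.9), $\sqrt n\,\mathsf UF$ is asymptotically normal with variance $n\mathbb E(\mathsf UF)^2$. Moreover $n[(\mathsf UF)^2-\mathsf U(F^2)]$ differs from this variance by $o_{\mathbb P}(1)$.

**Computing the variance.** The linear term contributes $\operatorname{Var}f$. For fixed $k\ge2$, (C.4) shows that only the identity and the reversal contribute in the limit. With $v=v_j$ and $R=R_j(\sigma_j)$,
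$$n\,\mathbb E(\mathsf Uh^{[k]})^2=2n^{1-k}\,\mathbb E(v^{\top}A_1R\cdots RA_kv)^2+o(1).$$

Since $R\Sigma v=0$, the centring of $A_1$ and $A_k$ has no effect. For the middle factors, the maps $M\mapsto n^{-1}\mathbb E[AMA]$ and $M\mapsto n^{-1}\mathbb E[yy^{\top}Myy^{\top}]$ are bounded in operator norm and differ by $O(1/n)$. The initial matrix $\mathbb E[fRyy^{\top}R]$ and the final functional $M\mapsto n^{-1}\mathbb E[f\,y^{\top}My]$ are also bounded.

The right side is therefore $2\langle f,\mathcal K_R^{k-1}f\rangle+o(1)$. By (C.3), $\|\mathcal K_R-\mathcal K_j\|=O(1/n)$. Hence
$$n\,\mathbb E(\mathsf UF)^2=V_j+O(e^{-ck_0})+o(1).$$
Use (C.7) and (C.8), and let first $n\to\infty$ and then $k_0\to\infty$. This proves both limits.

**Finitely many draws.** We have $\|n^{-1}\sum w_iy_iy_i^{\top}\|\le2\|S\|$. On $\{\|S\|\le1/\tau\}$, each draw of the five normalized polynomials $N,T,N^2,NT,T^2$ is thus bounded by $n^Ce^{CK}$. Since $K\ge C_0\log n$, taking $e^{C'K}$ draws with $C'$ large makes all Monte Carlo errors $O_{\mathbb P}(n^{-5})$. ∎

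### C.4 Proof of Corollary 4.2

The hypothesis implies that $n^{-1/2}\Psi$ has norm $o(1)$ on functions of mean zero. Hence $\mathcal K_j$ is within $o(1)$ of $n^{-1}\|R_0\Sigma\|_F^2$ times the projection onto the constants. Since $\mathbb Ef=\sigma_j$, both formulas follow. ∎

### C.5 Proof of Theorem 4.3

The vector $y$ is sub-Gaussian, $\Sigma=I+\delta vv^{\top}$, and $R_0=\delta^{-1}(I-vv^{\top})$. Assumption 2.3 follows from this and Remark 2.4. For symmetric $M$ we have $\mathbb E(x^{\top}Mx)^2=(\operatorname{tr}M)^2+2\|M\|_F^2$. So (4.2) gives $\varrho_1=\mu(p+1)/(n\delta^2)$, which proves part 1.

For part 2, reveal the variables $\xi_i$, which can only help the estimator, and take $v$ uniform on the sphere. Let $\mathcal L_\delta$ be the resulting likelihood ratio with respect to $\delta=0$. Let $t$ be the inner product of two independent uniform unit vectors. Its density is proportional to $(1-t^2)^{(p-3)/2}$.

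For $\delta<\delta_c$, the variable $b=\delta\xi^2/\mu$ satisfies $b^2\le2/3$. For $\delta,\delta'<\delta_c$, a Gaussian integral gives
$$\mathbb E_0\mathcal L_\delta\mathcal L_{\delta'}=\mathbb E_t\Big[\mathbb E_\xi\big(1-\delta\delta'\xi^4t^2/\mu^2\big)^{-1/2}\Big]^n=\sum_{k\ge0}a_{k,n}(\delta\delta')^k,\qquad a_{k,n}\ge0 .$$

Comparing Taylor coefficients in $t^2$ shows that, for $b^2\le2/3$,
$$(1-b^2t^2)^{-1/2}\le1-\tfrac12b^2\log(1-t^2).$$
Therefore $\mathbb E_0\mathcal L_\delta^2\le\mathbb E_t(1-t^2)^{-n\delta^2/(2\mu)}$. This is bounded in $n$, because $n\delta^2/(\mu p)\to\delta^2/\delta_c^2<1$.

Now let $\delta,\delta'$ lie in a compact subinterval of $(0,\delta_c)$. Applying the last bound at a slightly larger parameter gives
$$\mathbb E_0(\mathcal L_\delta-\mathcal L_{\delta'})^2=\sum_ka_{k,n}(\delta^k-\delta'^k)^2\le C(\delta-\delta')^2 .$$
So there are fixed $\delta\ne\delta'$ in $I$ whose mixtures are at total variation distance at most $1/2$ for all large $n$. A uniformly consistent estimator of $\sigma_1=1+\delta$ would distinguish these mixtures with error probabilities tending to zero, a contradiction. ∎
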